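# Nonstochastic Causal Bandits for Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the sequential choice of soft interventions in a structural equation model (SEM) whose mechanisms are unknown and whose additive noise follows no probabilistic model. Each of the $N$ nodes has two mechanisms, so there are $2^N$ interventions. Existing analyses of this problem rely on independent noise. Here the noise is an arbitrary unobserved sequence that keeps the variables bounded, which covers unrestricted hidden confounding, drift, and adversarial disturbances. Regret is measured against the intervention that would have been best on that sequence.

For linear SEMs with $E$ edges, bounded mechanisms and bounded total effects, the regret is $\tilde O((N+E)\sqrt T)$ at every depth. For polynomial mechanisms of fixed degree $p\ge2$ and depth $L$, it is $\tilde O(p^L\,\mathrm{poly}(N)\sqrt T)$, and a similar bound holds for Gaussian-kernel mechanisms. The nonlinear results rest on a stability theorem: two SEMs with close interventional distributions have close counterfactuals, however their noise is distributed. Three lower bounds show that the linear rate is optimal up to logarithms, that the mechanisms must stay fixed over time, and that exponential dependence on depth cannot be removed in the nonlinear case.

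## 1 Introduction

Multi-armed bandits model the sequential choice of experiments. When the experiments are interventions in a causal system, the arms share mechanisms, and a causal bandit algorithm can learn about many arms at once (Lattimore et al., 2016). Varıcı et al. (2023) showed how large the gain can be. For a linear SEM with $2^N$ soft interventions and unknown interventional distributions, they obtained regret $\tilde O(d^{L+1/2}\sqrt{NT})$, where $d$ is the maximum in-degree and $L$ is the depth. Their method regresses each node on its parents, so it needs the noise at a node to be independent of those parents. This paper shows that the gain does not depend on any such assumption.

**Literature review.** Earlier work can be grouped by what it assumes about the noise.

The first group assumes independent stochastic noise. It includes extensions of Varıcı et al. to unknown graphs (Yan and Tajer, 2024) and general mechanism classes (Yan et al., 2024b), as well as kernel mechanisms (Sussex et al., 2023). Yan et al. (2024a) let the weights deviate from a nominal model, at a cost linear in the deviation budget. Sussex et al. (2024) add an adversary whose actions are revealed after each round. All these bounds are exponential in the depth.

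The second group allows hidden confounders with a fixed distribution (Lee and Bareinboim, 2018; Maiti et al., 2022; Feng and Chen, 2023). These studies use hard interventions on discrete variables and exploit a known confounding pattern.

The third group is nonstochastic. Exp3 has regret $\tilde O(\sqrt{2^NT})$ in our problem (Auer et al., 2002). Bandits with mediator feedback improve on this when the mediator distributions are known (Eldowa et al., 2024). Krishnamurthy et al. (2018) allow an adversarial additive term in a single linear equation with known features, and Hazan et al. (2020) obtain regret of order $T^{2/3}$ for controlling an unknown linear system. **To our knowledge, no earlier result handles a network of unknown mechanisms driven by arbitrary unobserved noise without paying for the number of interventions.**

Our stability theorem is related to exact counterfactual identification in monotone models (Nasr-Esfahany et al., 2023; Chen and Du, 2025). A regret bound needs a quantitative statement that is uniform over all joint noise laws.

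**Motivation for nonstochastic noise.** The noise collects everything that the model omits. In an advertising system it includes user intent, seasonal demand, and competitors' decisions. Such factors affect many variables together and change over time. Regression is then biased, and even the expected reward of an intervention may not be well defined.

**Contributions.** We address the following question: **Are fixed mechanisms enough to compete with all $2^N$ interventions, with no statistical assumption on the noise?** The answer is affirmative.

- For linear SEMs, the regret is linear in the size of the graph and depends on depth only through the total effects on the reward (Theorem 1).
- For polynomial and analytic SEMs, counterfactuals are stable under perturbations of the interventional distributions (Theorem 2). This yields $\tilde O(\sqrt T)$ regret that is polynomial in $N$ and exponential in the depth (Theorem 3 and Corollary 1).
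- Theorems 4–6 give the corresponding lower bounds.

The guarantees are statistical. The algorithms solve very large finite convex programs and are not computationally efficient.

**Key technical challenges.** The noise is unobserved, so the learner must infer what another intervention would have produced. A candidate model makes such a prediction, but the prediction cannot be checked, because each noise vector is seen under only one intervention.

We resolve this by alternating between the counterfactual maps of two candidate models. If the models are hard to distinguish, the alternation produces long bounded trajectories. Acyclicity makes these trajectories nearly polynomial in the number of steps, and a bounded polynomial of limited degree has limited total variation. Hence the two maps nearly agree.

**Organization.** Section 2 defines the problem, and Section 3 gives the algorithmic template. Sections 4 and 5 treat linear and nonlinear SEMs. Section 6 states the lower bounds, and Section 7 concludes. The main arguments appear in the body and the remaining proofs in the appendices.

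## 2 Problem Setup

**Notations.** Let $[N]=\{1,\dots,N\}$ and $\mathcal X=[-1,1]^N$. We write $\mathrm{TV}$ for total variation distance and $I$ for mutual information in nats. The symbol $\tilde O$ hides logarithmic factors.

**Graphical model.** A directed acyclic graph on $[N]$ is known. Node $i$ has parent set $\mathrm{pa}(i)$ of size $d_i\le d$. The longest directed path has $L$ edges. Node $N$ has no children and is the reward.

**Soft intervention model.** A *model* $f$ gives each node two mechanisms $f_i^0,f_i^1:\mathcal X\to\mathbb R$ that depend only on the coordinates in $\mathrm{pa}(i)$. An intervention $a\in\mathcal A=\{0,1\}^N$ and a noise vector $\epsilon$ produce the outcome
$$X_i=f_i^{a_i}(X)+\epsilon_i,\qquad i\in[N].\tag{1}$$
The *residuals* of a point $x\in\mathcal X$ are $e_i^{f,a}(x)=x_i-f_i^{a_i}(x)$.

**Assumption 1 (Boundedness).** The true model lies in a known class $\mathcal F$. Every mechanism in the class is bounded by $K\ge1$ in absolute value and is $K$-Lipschitz in the sup norm. There are known $W_1,\dots,W_N>0$ such that, for all $f\in\mathcal F$, $a\in\mathcal A$ and $x,x'\in\mathcal X$,
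$$|x_N-x_N'|\le\sum_i W_i\,\big|e_i^{f,a}(x)-e_i^{f,a}(x')\big|.\tag{2}$$

Thus $W_i$ bounds the total effect of node $i$ on the reward. Put $W=\sum_iW_i$. Varying $x_N$ alone shows that $W\ge1$.

If $|\partial_jf_i^\beta|\le K_{ji}$ for $\beta=0,1$, recursive substitution gives (2) with $W_i$ equal to the sum, over paths from $i$ to $N$, of the products of the edge constants. In particular, $W_i=1$ is valid when $\sum_jK_{ji}\le1$ for every $i$.

**Causal bandit model.** The environment fixes $f\in\mathcal F$ and vectors $\epsilon(1),\dots,\epsilon(T)$. The only restriction is that the outcome $X(t,a)$ produced by $a$ and $\epsilon(t)$ lies in $\mathcal X$ for all $t$ and $a$. In round $t$ the learner draws $a_t$ and observes $X(t,a_t)$. The regret is
$$R(T)=\max_{a\in\mathcal A}\sum_{t=1}^TX_N(t,a)-\sum_{t=1}^TX_N(t,a_t).$$
In the upper bounds, expectations are over the learner's randomization only. Random noise with any joint law is covered by conditioning on it.

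## 3 Causal Bandits Methodology

The only property we use is that, under the true model, the residuals in a given round are the same for every intervention. This is an individual-sequence form of the invariance used by Peters et al. (2016).

**Scenarios.** Fix $0<\xi\le1/T$. Let $\mathcal H\subseteq\mathcal F$ be a finite $\xi/4$-net in the sup norm over all mechanisms. Round every observation to a finite grid in $\mathcal X$, with sup-norm error at most $\xi/(8K)$.

A *table* $\mathbf x=(x^a)_{a\in\mathcal A}$ assigns a grid point to every intervention. It is *$g$-consistent* if
$$\|e^{g,a}(x^a)-e^{g,b}(x^b)\|_\infty\le\xi\qquad\text{for all }a,b\in\mathcal A.$$
A *scenario* $(g,\sigma,\mathbf x)$ consists of a model $g\in\mathcal H$, a comparator $\sigma\in\mathcal A$, and a $g$-consistent table. There are finitely many scenarios.

Let $g^*\in\mathcal H$ be within $\xi/4$ of the true model. The $g^*$-residuals of the rounded outcomes in round $t$ are within $\xi/4+(1+K)\xi/(8K)\le\xi/2$ of $\epsilon(t)$. Hence the table of every round is $g^*$-consistent.

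**Exploration by optimization.** The learner keeps distributions over *summaries* $\zeta_j=\zeta_j(g,\sigma)$, each taking values in a finite set $\mathcal Z_j$.

**Algorithm 1 (ExO).** The inputs are the summaries and weights $\lambda_j>0$. Let $\rho_{j,1}$ be uniform on $\mathcal Z_j$. In round $t$:

1. Choose strictly positive distributions $P$ on $\mathcal A$ and $Q_j(\cdot\mid a,x)$ on $\mathcal Z_j$ that minimize, to within $1/T$, the maximum over scenarios of
$$\Psi=\sum_aP(a)\Big[x_N^\sigma-x_N^a-\sum_j\lambda_j\log\frac{Q_j(\zeta_j\mid a,x^a)}{\rho_{j,t}(\zeta_j)}\Big].$$
2. Play $a_t\sim P$ and let $x$ be the rounded observation.
3. Set $\rho_{j,t+1}=Q_j(\cdot\mid a_t,x)$ for every $j$.

Given a distribution $\nu$ on scenarios, draw $(g,\sigma,\mathbf x)\sim\nu$ and, independently, an intervention $a$ with the law of $\sigma$. Define
$$\mathrm{Reg}(\nu)=\mathbb E[x_N^\sigma-x_N^a],\qquad I_j(\nu)=I(\zeta_j;x^a\mid a).$$

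**Lemma 1.** Let $\Gamma_j,H_j>0$ with $\log|\mathcal Z_j|\le H_j$. Suppose that every $\nu$ satisfies
$$\mathrm{Reg}(\nu)\le\gamma+\sum_j\sqrt{\Gamma_jI_j(\nu)}.\tag{3}$$
Then Algorithm 1 with $\lambda_j=\sqrt{\Gamma_jT/(4H_j)}$ has
$$\mathbb E[R(T)]\le\sum_j\sqrt{\Gamma_jH_jT}+\gamma T+2.$$

**Lemma 2.** Let $\{\|\cdot\|_c\}_{c\in\mathcal A}$ be seminorms on a real vector space of dimension at most $n$. Let $(z,\sigma)$ be a finitely supported random pair of a vector and an intervention, and let $a$ be an independent copy of $\sigma$. Then $\mathbb E\|z\|_\sigma\le\sqrt{n\,\mathbb E\|z\|_a^2}$.

Both lemmas adapt known tools and are proved in Appendix A. The template is due to Lattimore and Szepesvári (2020) and Lattimore and György (2021), and was developed by Foster et al. (2022) and Xu and Zeevi (2023). With one summary, Lemma 1 is a form of the general bound of Liu et al. (2025). Keeping several marginal entropies follows Bubeck and Sellke (2020), and Lemma 2 extends the decoupling argument of Russo and Van Roy (2016). The new work lies in proving (3).

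## 4 LinSEM-ExO Algorithm

Suppose that $f_i^\beta(x)$ equals $\langle\theta_i^\beta,x\rangle$ plus a constant. Assumption 1 gives $\|\theta_i^\beta\|_1\le K$. Let $\Theta_a$ be the matrix with rows $\theta_i^{a_i}$, and let $w=w^{f,a}$ be the last row of $(\mathrm{Id}-\Theta_a)^{-1}$. As in Lemma 1 of Varıcı et al. (2023),
$$x_N=\sum_iw_i\big(x_i-\langle\theta_i^{a_i},x\rangle\big)\qquad\text{for every }x.\tag{4}$$
Applying (2) with $x-x'$ proportional to the $i$th column of $(\mathrm{Id}-\Theta_a)^{-1}$ gives $|w_i|\le W_i$.

**Algorithm details.** LinSEM-ExO is Algorithm 1 with $\xi=1/T$ and one summary per node,
$$\zeta_i=(\sigma_i,\bar\theta_i,\bar w_i).$$
The vector $\bar\theta_i$ is the weight vector of $g_i^{\sigma_i}$, with entries rounded toward zero to multiples of $\xi/N$. The number $\bar w_i$ is $w_i^{g,\sigma}$ rounded toward zero to a multiple of $W_i\xi/(2K)$. Counting values, we may take $H_i=(d_i+2)\log(5KNT)$.

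**Regret analysis.** Let $S=\sum_iW_i(d_i+2)$.

**Theorem 1.** For linear SEMs under Assumption 1 and every admissible noise sequence, LinSEM-ExO satisfies
$$\mathbb E[R(T)]\le10KS\sqrt{T\log(5KNT)}.$$

*Proof.* Fix $\nu$. The linear function $y_i(x)=x_i-\langle\bar\theta_i,x\rangle$ is determined by $\zeta_i$ and is bounded by $2K$ on $\mathcal X$. By (4) and the rounding,
$$\Big|x_N-\sum_i\bar w_iy_i(x)\Big|\le2W\xi\qquad\text{on }\mathcal X.$$
By consistency,
$$|y_i(x^a)-y_i(x^\sigma)|\le3\xi\qquad\text{whenever }a_i=\sigma_i.\tag{5}$$

For each fixed $c\in\mathcal A$ put $\bar x^c=\mathbb E[x^c]$, and let $m_i=\mathbb E[y_i(x^\sigma)\mid\zeta_i]$. We have $\mathrm{Reg}(\nu)=\mathbb E[x_N^\sigma-\bar x_N^\sigma]$. Since $\bar w_i$ is a function of $\zeta_i$,
$$\mathrm{Reg}(\nu)\le4W\xi+\sum_i\mathbb E\big[\bar w_i\,(m_i-y_i(\bar x^\sigma))\big].\tag{6}$$

Fix $i$ and define the random function
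$$z(\beta,x)=\mathbb 1\{\beta=\sigma_i\}\,(m_i-y_i(x)).$$
For each $\beta\in\{0,1\}$ it is affine in $x_i$ and the parent coordinates, so it lies in a fixed space of dimension $2(d_i+2)$. With the seminorms $\|z\|_c=|z(c_i,\bar x^c)|$, the $i$th term of (6) is at most $W_i\,\mathbb E\|z\|_\sigma$.

Next fix values of $a$ and $\zeta_i$. If $a_i\ne\sigma_i$, then $\|z\|_a=0$. Otherwise, (5) shows that $m_i$ is within $3\xi$ of the mean of $y_i$ under the conditional law of $x^a$ given $\zeta_i$. The mean of the same function under the unconditional law of $x^a$ is $y_i(\bar x^a)$. Therefore
$$\|z\|_a\le3\xi+4K\,\mathrm{TV}\big(\mathrm{law}(x^a\mid\zeta_i),\mathrm{law}(x^a)\big).$$
Pinsker's inequality gives $\sqrt{\mathbb E\|z\|_a^2}\le3\xi+4K\sqrt{I_i/2}$. Lemma 2 and (6) now yield
$$\mathrm{Reg}(\nu)\le5S\xi+\sum_i4KW_i\sqrt{(d_i+2)I_i}.$$
By Lemma 1, the regret is at most $4KS\sqrt{T\log(5KNT)}+5S+2$. The claim follows because $S\ge2$. ∎

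**Remark 1.** If $K$ and the $W_i$ are bounded, the regret is $\tilde O((N+E)\sqrt T)$. Under the normalization of Varıcı et al., with $\|X\|_2\le m$ and weight vectors of norm at most one, rescaling gives $K=O(\sqrt d)$ and path counting gives $S=O((2d)^{(L+1)/2})$. The regret is then $\tilde O(m(2d)^{L/2+1}\sqrt T)$. For $d\ge2$, its dependence on the graph is no worse than that of their bound for independent noise.

**Remark 2.** The proof uses acyclicity only through (4), one model at a time. If the graph is unknown, we may take $\mathrm{pa}(i)=[N]\setminus\{i\}$ and obtain $\tilde O(KWN\sqrt T)$.

## 5 PolySEM-ExO Algorithm

For nonlinear mechanisms, the means of the variables no longer determine the reward. In this section set
$$\xi=(20KT)^{-(L+2)}.$$

**Assumption 2 (Polynomial approximation).** For each $i$ there is a linear space $\mathcal P_i$ of polynomials in the parents of $i$, with dimension at most $D$ and degree at most $p_i$, where $D,p_i\ge1$. Every mechanism of node $i$ in $\mathcal F$ is within $\xi/16$ of an element of $\mathcal P_i$, uniformly on $\mathcal X$.

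Define
$$\kappa_i=1+p_i\max_{j\in\mathrm{pa}(i)}\kappa_j,\qquad\kappa=\max_i\kappa_i,$$
with $\kappa_i=1$ at nodes without parents. If all $p_i\le p$, then $\kappa\le1+p+\dots+p^L$.

**Algorithm details.** PolySEM-ExO is Algorithm 1 with the single summary $(g,\sigma)$. The net $\mathcal H$ is a maximal $\xi/4$-separated subset of $\mathcal F$. The polynomial approximants of its members are $\xi/8$-separated in a ball of radius $2K$ and dimension at most $2ND$. A volume comparison gives $|\mathcal H|\le(33K/\xi)^{2ND}$, so we may take
$$H=2ND(L+4)\log(20KT).\tag{7}$$

**Stability of counterfactuals.** Fix $a,b\in\mathcal A$ and $g,h\in\mathcal F$. Call $(u,v)\in\mathcal X^2$ a *$g$-pair* if
$$\|e^{g,a}(u)-e^{g,b}(v)\|_\infty\le\xi.$$
This says that, according to $g$, nearly the same noise produces $u$ under $a$ and $v$ under $b$. The next lemma bounds the total disagreement between $g$ and $h$ along an alternating sequence.

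**Lemma 3.** Let $1\le r\le T$. Suppose that $(u_k,v_k)$ is an $h$-pair for $1\le k\le r$, and that $(u_k,v_{k+1})$ is a $g$-pair for $1\le k<r$. Under Assumptions 1 and 2, every node $i$ satisfies
$$\sum_{k=1}^r\big|e_i^{g,a}(u_k)-e_i^{g,b}(v_k)\big|\le9K\kappa.$$

*Proof.* Call a sequence *$(\delta,n)$-polynomial* if it is within $\delta$, at every index $k$, of a polynomial in $k$ of degree at most $n$. If the sequence lies in $[-1,1]$, dividing that polynomial by $1+\delta$ gives one that lies in $[-1,1]$ at these indices and has error at most $2\delta$.

The *level* of a node is the length of the longest path ending there. Put $\xi_\ell=(20KT)^{\ell+1}\xi$ for $\ell\ge-1$. We show by induction that, at a node $i$ of level $\ell$, the sequences $(u_{k,i})_k$ and $(v_{k,i})_k$ are $(\xi_\ell,\kappa_i)$-polynomial.

Replace the parent sequences by polynomials with values in $[-1,1]$, and replace each mechanism by its approximant. This shows that each of the sequences
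$$g_i^{a_i}(u_k),\quad h_i^{a_i}(u_k),\quad g_i^{b_i}(v_k),\quad h_i^{b_i}(v_k)$$
is $(2K\xi_{\ell-1}+\xi/16,\ \kappa_i-1)$-polynomial. At level zero they are constant. The pair conditions give, with errors at most $\xi$,
$$u_{k,i}-v_{k,i}\approx h_i^{a_i}(u_k)-h_i^{b_i}(v_k),\qquad v_{k+1,i}-u_{k,i}\approx g_i^{b_i}(v_{k+1})-g_i^{a_i}(u_k).$$
Both sequences of increments are therefore $(6K\xi_{\ell-1},\kappa_i-1)$-polynomial. Summing from $v_{1,i}$ raises the degree by at most one and accumulates at most $2T$ errors. Thus $u_{k,i}$ and $v_{k,i}$ are $(12KT\xi_{\ell-1},\kappa_i)$-polynomial, which completes the induction.

Now let $y_k=e_i^{g,b}(v_k)$, so that $|y_k|\le2K$. By the estimates above, $y_k$ is within $15KT\xi_{\ell-1}\le\xi_L\le1/(20T)$ of a polynomial $\hat y_k$ of degree at most $\kappa$. The differences $\hat y_{k+1}-\hat y_k$ change sign at most $\kappa-1$ times, so $\hat y$ has at most $\kappa$ monotone runs. Hence
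$$\sum_{k<r}|y_{k+1}-y_k|\le\kappa(4K+0.1)+0.1.$$
For $k<r$, the $k$th term in the lemma is at most $|y_{k+1}-y_k|+\xi$. The last term is at most $4K$. Since $T\xi\le0.01$, the total is at most $9K\kappa$. ∎

**Theorem 2 (Stability of counterfactuals).** Let $(u,v)$ be a random $h$-pair and $(u',v')$ a random $g$-pair, both finitely supported. Put
$$\tau=\mathrm{TV}(\mathrm{law}(u),\mathrm{law}(u'))+\mathrm{TV}(\mathrm{law}(v),\mathrm{law}(v')).$$
Under Assumptions 1 and 2, every node $i$ satisfies
$$\mathbb E\big|e_i^{g,a}(u)-e_i^{g,b}(v)\big|\le9K\kappa\,(\tau+1/T).$$

The quantity $\tau$ involves only the outcome laws of single interventions. The conclusion concerns two interventions applied to the same noise.

*Proof.* Draw $(u_1,v_1)$ from the law of $(u,v)$. Given $(u_k,v_k)$, draw in turn:

1. $u_k'$ given $u_k$, using a maximal coupling of the laws of $u$ and $u'$;
2. $v_k'$ from the law of $v'$ given $u'=u_k'$;
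3. $v_{k+1}$ given $v_k'$, using a maximal coupling of the laws of $v'$ and $v$;
4. $u_{k+1}$ from the law of $u$ given $v=v_{k+1}$.

Each $(u_k,v_k)$ has the law of $(u,v)$, and each $(u_k',v_k')$ has the law of $(u',v')$. With probability at least $1-\tau$, the pair $(u_k,v_{k+1})$ equals $(u_k',v_k')$ and is therefore a $g$-pair.

Cut $\{1,\dots,T\}$ after each $k$ at which this equality fails. The expected number of pieces is at most $1+T\tau$, and Lemma 3 applies to every piece. Summing over the pieces and taking expectations gives
$$T\,\mathbb E\big|e_i^{g,a}(u)-e_i^{g,b}(v)\big|\le9K\kappa(1+T\tau).\qquad∎$$

Iterating a map between two experimental conditions also appears in the identification argument of Torgovitsky (2015). Here the iteration is combined with a degree bound to obtain a rate.

**Regret analysis.** We can now prove the main result.

**Theorem 3.** Under Assumptions 1 and 2 and for every admissible noise sequence, PolySEM-ExO satisfies
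$$\mathbb E[R(T)]\le60\,K\kappa WD\sqrt{N(L+4)\,T\log(20KT)}.$$

*Proof.* Fix $\nu$, and write $I$ for the mutual information of the single summary. Draw summaries $\phi=(g,\sigma)$ and $\psi=(h,\sigma')$ from their marginal law, and draw $a,b$ from the law of $\sigma$, all independently.

Let $\nu_\phi$ be the conditional law of the table given $\phi$. For $c\in\mathcal A$, let $\mu_\phi(c)$ be the mean of $x_N^c$ under $\nu_\phi$. Let $\tau_c$ be the total variation distance between the laws of $x^c$ under $\nu_\phi$ and $\nu_\psi$. Then
$$\mathrm{Reg}(\nu)=\mathbb E[\mu_\phi(\sigma)-\mu_\psi(\sigma)],\qquad\mathbb E\tau_a^2=\mathbb E\tau_b^2\le2I.\tag{8}$$
The inequality follows by comparing both conditional laws with the unconditional law and using Pinsker's inequality. Define
$$\Delta_i(c)=\mathbb E_{\mathbf x\sim\nu_\psi}\big|e_i^{g,c}(x^c)-e_i^{g,b}(x^b)\big|.$$

*Step 1: From rewards to residuals.* Given $\phi,\psi,b$, couple $\tilde{\mathbf x}\sim\nu_\phi$ and $\mathbf x\sim\nu_\psi$ so that $\tilde x^b=x^b$ with probability $1-\tau_b$. On this event, the $g$-consistency of $\tilde{\mathbf x}$ gives
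$$\big|e_i^{g,\sigma}(\tilde x^\sigma)-e_i^{g,\sigma}(x^\sigma)\big|\le\xi+\big|e_i^{g,b}(x^b)-e_i^{g,\sigma}(x^\sigma)\big|.$$
Off this event the rewards differ by at most $2$. By (2),
$$\mu_\phi(\sigma)-\mu_\psi(\sigma)\le2\tau_b+W\xi+\sum_iW_i\Delta_i(\sigma).\tag{9}$$

*Step 2: Decoupling the model from its comparator.* Fix $\psi$, $b$ and $i$. For $z=(z^0,z^1)\in\mathcal P_i^2$ define the seminorms
$$\|z\|_c=\mathbb E_{\mathbf x\sim\nu_\psi}\big|z^{c_i}(x^c)-z^{b_i}(x^b)\big|.$$
They do not depend on $\phi$. Let $z^\beta$ be the approximant of $h_i^\beta$ minus that of $g_i^\beta$. We have $e_i^{g,c}=e_i^{h,c}+h_i^{c_i}-g_i^{c_i}$, and $\mathbf x$ is $h$-consistent. Hence $|\Delta_i(c)-\|z\|_c|\le2\xi$ for every $c$.

Apply Lemma 2 conditionally on $(\psi,b)$, and then use Jensen's inequality:
$$\mathbb E\Delta_i(\sigma)\le2\xi+\sqrt{2D}\,\Big(2\xi+\sqrt{\mathbb E\Delta_i(a)^2}\Big).\tag{10}$$

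*Step 3: Applying stability.* The pair $(x^a,x^b)$ is an $h$-pair under $\nu_\psi$ and a $g$-pair under $\nu_\phi$. Theorem 2 gives $\Delta_i(a)\le9K\kappa(\tau_a+\tau_b+1/T)$. By (8),
$$\sqrt{\mathbb E\Delta_i(a)^2}\le9K\kappa\big(2\sqrt{2I}+1/T\big).$$
Combining this with (8)–(10) and $\xi\le1/(400T)$, we obtain
$$\mathrm{Reg}(\nu)\le39K\kappa W\sqrt{DI}+13K\kappa W\sqrt D/T.$$
Lemma 1 bounds the regret by $39K\kappa W\sqrt{DHT}+13K\kappa W\sqrt D+2$. Substituting (7) finishes the proof. ∎

**Corollary 1.** Suppose that Assumption 1 holds.

1. If the mechanisms are polynomials of degree at most $p$, where $p\ge2$, the regret is $\tilde O\big(KWp^L\binom{d+p}{p}\sqrt{N(L+1)T}\big)$.
2. Suppose that the mechanisms extend holomorphically to the polydisc of radius $2$, with modulus at most $B\ge1$. With $p=\lceil\log_2(16B)+(L+2)\log_2(20KT)\rceil$, the regret is at most
$$120\,KW(p+1)^{L+d}\sqrt{N(L+4)\,T\log(20KT)}.$$

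*Proof.* In both cases $\kappa\le2p^L$ and $D\le\binom{d+p}{p}\le(p+1)^d$. In the second case, Cauchy's estimate for $t\mapsto f_i^\beta(tx)$ shows that the Taylor polynomial of degree $p$ has error at most $B2^{-p}\le\xi/16$ on $\mathcal X$. ∎

The second case includes the unit ball of the reproducing kernel Hilbert space with kernel $e^{-\|x-x'\|^2/2}$. Its members have the form $e^{-\|x\|^2/2}\sum_\alpha c_\alpha x^\alpha/\sqrt{\alpha!}$ with $\sum_\alpha c_\alpha^2\le1$, so Cauchy–Schwarz allows $B=e^{4d}$. The known bounds for this kernel under independent noise also contain a power of $\log T$ that grows with the depth (Sussex et al., 2023, 2024).

## 6 Lower Bounds

The proofs of the following results are in Appendix B. The first shows that Theorem 1 is tight up to logarithmic factors on arbitrarily large graphs.

**Theorem 4.** For $L\ge1$, $N=2^{L+1}-1$ and $T\ge N^2$, there is a linear class with $d=K=2$ and $W_i=1$ such that every algorithm has, on some instance,
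$$\mathbb E[R(T)]\ge\frac N{16\pi}\sqrt{\frac T{L+1}}.$$

The second shows that the adversary cannot also be given control of the edge weights.

**Theorem 5.** Suppose that the weights of a linear SEM on a path of length $L\ge1$ may change from round to round within $\{-1,1\}$. For $T\le2^{L-1}$, every algorithm has $\mathbb E[R(T)]\ge T/2$ on some instance.

The third shows that depth is an intrinsic obstacle for nonlinear mechanisms, even when every total effect is bounded.

**Theorem 6.** For every odd prime $q$ there is a constant $C$ with the following property. Let $M\ge2$ be a power of two and $T=M^{q-1}/4$. There is a class satisfying Assumptions 1 and 2 with
$$N\le CM,\quad D\le M,\quad K\le C,\quad\max_iW_i\le C,\quad L\le C\log M,\quad\kappa\le C^L,$$
such that every algorithm has $\mathbb E[R(T)]\ge T/2$ on some instance. The noise is i.i.d. over time, and its law may be known to the learner.

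Consequently, no regret bound of the form $(NDKW)^c\,2^{o(L)}\,T^{1-\delta}$ holds on these classes for fixed $c,\delta>0$. To see this, choose $q-1>3c/\delta$ and let $M$ grow.

*Sketch of the proof.* A chain of nodes stores a large random integer together with its residue modulo $q$. Adding a small number changes the residue but barely changes the law of the chain. Combining such chains, the SEM tests whether the intervention equals a secret. Confounding makes the reward reveal the result of the test, while the other variables reveal almost nothing about partial matches.

## 7 Discussion

**Background.** Analyses of causal bandits with soft interventions have combined a structural assumption, that mechanisms are shared across interventions, with a statistical one, that the noise is independent.

**Contributions.** For bounded additive-noise SEMs with polynomial or suitably analytic mechanisms, the structural assumption suffices. Linear models admit regret linear in the size of the graph. Nonlinear models incur a factor exponential in the depth, and some such factor is necessary.

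**Future directions.** Theorems 3 and 6 do not determine the best power of $\kappa$, $D$ or $N$. Other open questions are whether the nonlinear result extends to unknown graphs or nonadditive monotone noise, and for which classes these rates can be attained efficiently.

## Appendix A. Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Use the variables $P(a)$ and $G_j(\zeta,a,x)=P(a)Q_j(\zeta\mid a,x)$. They range over a convex set. For each scenario, $\Psi$ is convex in these variables because $(P,G)\mapsto P\log(P/G)$ is convex. For finitely many convex functions on a convex set, the separating hyperplane theorem gives
$$\inf_{P,G}\ \max_{\text{scenarios}}\Psi=\max_\nu\ \inf_{P,G}\ \mathbb E_\nu\Psi.$$

Given $\nu$, let $P$ be the law of $\sigma$, and let $Q_j(\cdot\mid a,x)$ be the conditional law of $\zeta_j$ given $x^a=x$, chosen arbitrarily on null events. Mixing these with a vanishing amount of the uniform distribution makes them strictly positive and preserves $\mathbb E_\nu\Psi$ in the limit. For this choice,
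$$\mathbb E\log\frac{Q_j(\zeta_j\mid a,x^a)}{\rho_{j,t}(\zeta_j)}=I_j+\mathrm{KL}(\mathrm{law}(\zeta_j)\,\|\,\rho_{j,t})\ge I_j.$$
By (3), the value of the program is at most
$$\gamma+\sum_j\sup_{I\ge0}\big(\sqrt{\Gamma_jI}-\lambda_jI\big)=\gamma+\sum_j\frac{\Gamma_j}{4\lambda_j}.$$

In each round, apply this bound to the scenario formed by $g^*$, the best intervention in hindsight, and that round's table. Its summaries do not depend on $t$. The logarithms therefore telescope, and their sum for summary $j$ is at most $H_j$. Optimization error and rounding each add at most $1$ in total. Thus
$$\mathbb E[R(T)]\le\gamma T+2+\sum_j\Big(\frac{T\Gamma_j}{4\lambda_j}+\lambda_jH_j\Big).$$
Substituting $\lambda_j$ gives the claim. ∎

**Proof of Lemma 2.** Identify the space with a Euclidean space. By Hahn–Banach, choose $u=u(z,\sigma)$ with $\langle u,z\rangle=\|z\|_\sigma$ and $|\langle u,\cdot\rangle|\le\|\cdot\|_\sigma$. Let $\Sigma=\mathbb E[uu^\top]$, with pseudoinverse $\Sigma^+$. Since $u$ lies in the range of $\Sigma$ almost surely,
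$$\mathbb E\langle u,z\rangle\le\sqrt{\mathbb E[u^\top\Sigma^+u]\ \mathbb E[z^\top\Sigma z]}.$$
The first expectation under the root is the rank of $\Sigma$, which is at most $n$. The second is $\mathbb E\langle u',z\rangle^2$ for an independent copy $u'$ of $u$, and is at most $\mathbb E\|z\|_a^2$. ∎

## Appendix B. Proofs of the Lower Bounds

Each proof averages over random instances, which implies the bound for some fixed instance.

**Proof of Theorem 4.** Take a complete binary tree directed toward the reward, with $n=2^L$ leaves. Under both mechanisms, an internal node adds its two parents. For a uniform secret $s\in\{0,1\}^n$, leaf $j$ has
$$f_j^\beta=\Delta\,\mathbb 1\{\beta=s_j\},\qquad\Delta=\frac1{2\pi\sqrt{(L+1)T}}.$$
In each round draw independent $\eta_i$ with density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$, and set $\epsilon_i=\eta_i-\sum_{j\in\mathrm{pa}(i)}\eta_j$. Then $X_i$ equals $\eta_i$ plus $\Delta$ times the number of leaves $j$ in its subtree with $a_j=s_j$. All outcomes lie in $\mathcal X$ because $n\Delta\le\frac12$.

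Whatever the intervention, flipping $s_j$ shifts exactly $L+1$ coordinates by $\pm\Delta$. The derivative of the square root of the density has squared $L^2$ norm $\pi^2$, so each shift has Hellinger affinity at least $1-\pi^2\Delta^2/2$. Conditioning round by round, the two laws of the history have affinity at least $1-T(L+1)\pi^2\Delta^2/2=7/8$. Their total variation distance is then below $1/2$.

It follows that $\mathbb P(a_{t,j}\ne s_j)\ge1/4$ for all $t$ and $j$. The expected regret is at least $nT\Delta/4$, and $n\ge N/2$. ∎

The other two proofs use the following observation.

**Lemma 4.** Let a secret be uniform on $m_0$ values, and let each intervention match at most one value. Suppose that, whenever the intervention does not match, the conditional law of the observation is within $\delta$ in total variation of a reference law that depends only on the intervention. Then the probability of a match within $T$ rounds is at most $T(1/m_0+\delta)$.

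*Proof.* Run the learner on the reference laws. This run is independent of the secret, so it matches with probability at most $T/m_0$. Until a match occurs, it can be coupled to the real run with failure probability at most $\delta$ per round. ∎

**Proof of Theorem 5.** Let $X_1=1$ and $X_{i+1}=\theta_{t,i}^{a_{i+1}}X_i$ for $i\in[L]$. Draw a uniform secret $s\in\{0,1\}^L$. In each round, draw the $2L$ signs uniformly subject to $\prod_i\theta_{t,i}^{s_i}=1$.

An intervention with $(a_2,\dots,a_{L+1})=s$ earns $1$. Any other intervention reveals independent uniform signs and has mean reward $0$. By Lemma 4, the learner's expected total reward is at most $T\cdot T/2^L\le T/2$. ∎

**Proof of Theorem 6.** Put $n=q-1$ and $M=2^m$. The letter $C$ denotes constants that depend only on $q$.

*Step 1: An algebraic identity.* For $y\in\mathbb F_q^n$, let $Y=1+\sum_jy_jt^j$ in $\mathbb F_q[t]/(t^{n+1})$. Define $\chi(y)$ as the coefficient of $t^n$ in $tY'/Y$.

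Suppose that $y_0=1$ and $y_j=b_j+zy_{j-1}$ for $j\in[n]$. Then $(1-zt)Y=1+\sum_jb_jt^j$. Taking logarithmic derivatives and using Fermat's little theorem gives
$$\chi(y)=\chi(b)+z^n=\chi(b)+\mathbb 1\{z\ne0\}.\tag{11}$$

*Step 2: Selectors.* Take $n$ blocks of $m$ noise-free nodes without parents, with mechanisms $f^0=-1$ and $f^1=1$. At all other nodes the two mechanisms coincide. An intervention thus specifies $\alpha\in[M]^n$.

For each block $u$, form the products of the factors $(1\pm X)/2$ over its nodes, one factor at a time, in a binary tree of noise-free nodes. The leaves take the values $A_{u,v}=\mathbb 1\{\alpha_u=v\}$ for $v\in[M]$.

The models are indexed by a secret $s\in[M]^n$. Put $z_u=1-A_{u,s_u}$ and $z=\sum_uz_u$. These quantities are not nodes. Since $0\le z<q$, we have $z=0$ in $\mathbb F_q$ exactly when $\alpha=s$.

*Step 3: Registers.* Let $r=nm+\lceil2\log_2n\rceil$ and $R=q2^r$. Define $\omega_l(k)=\exp(2\pi\mathrm i\,2^lk/R)$ and
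$$\Phi(k)=\big(k/(2R),\ \omega_0(k),\dots,\omega_r(k)\big).$$
A *register* consists of nodes $(U,Z_0,\dots,Z_r)$, where each complex node stands for two real nodes. For a shift $c\in\{0,\dots,q-1\}$, give them the mechanisms
$$U:\ \frac c{2R},\qquad Z_0:\ (1-\omega_0(-c))\,e^{4\pi\mathrm iU},\qquad Z_l:\ (1-\omega_l(-c))\,Z_{l-1}^2\quad(l\ge1).$$
If the noise is $\Phi(k)$ for an integer $0\le k<R$, induction on $l$ shows that the outcome is $\Phi(k+c)$. Its real coordinates lie in $[-1,1]$, and $Z_r$ is a $q$th root of unity that encodes $k+c$ modulo $q$.

Use $n^2$ registers indexed by $(j,u)\in[n]^2$, with noise $\Phi(k_{j,u})$ and outcome $\Phi(k'_{j,u})$. Set $y_0=1$ and
$$c_{j,u}=z_uy_{j-1},\qquad k'_{j,u}=k_{j,u}+c_{j,u},\qquad y_j=\Big(\sum_uk'_{j,u}\Big)\bmod q.$$

The shift enters each mechanism through a factor $\varphi(c)$ with $\varphi(0)=0$. We implement this factor as $(1-A_{u,s_u})\varphi(y_{j-1})$. For $j>1$, the value $y_{j-1}$ is determined by the $n$ nodes $Z_r$ of row $j-1$, which take $q^n$ joint values. Lagrange interpolation expresses $\varphi(y_{j-1})$ as a polynomial of degree at most $C$ in those nodes. Its size and gradient on $\mathcal X$ are at most $C\max|\varphi|$.

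In the known graph, every $A_{u,v}$ with $v\in[M]$ is a parent of the nodes of register $(j,u)$. The graph therefore does not depend on $s$. The reward is a noise-free polynomial in the $n^2$ nodes $Z_r$ that interpolates $\mathbb 1\{\chi(y)=0\}$.

*Step 4: Indistinguishability.* For an integer array $k$, let $\bar\chi(k)$ be $\chi$ applied to its row sums modulo $q$. In each round, draw $k$ uniformly from $\{0,\dots,R-1\}^{n^2}$ conditioned on $\bar\chi(k)=0$. By (11), $\bar\chi(k')=\mathbb 1\{\alpha\ne s\}$. The reward is therefore $\mathbb 1\{\alpha=s\}$.

Suppose that $\alpha\ne s$. On residues modulo $q$, the map $k\mapsto k'$ is invertible row by row and increases $\bar\chi$ by one. Hence the residues of $k'$ are uniform on $\{\bar\chi=1\}$. Given the residues, the quotients $\lfloor k_{j,u}/q\rfloor$ are independent and uniform on $2^r$ consecutive integers. Passing to $k'$ shifts each quotient by $0$ or $1$, as determined by the residues.

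The law of $k'$ is thus within $n^22^{-r}\le M^{-n}$ of the uniform law on $\{0,\dots,R-1\}^{n^2}\cap\{\bar\chi=1\}$. The whole observation is a function of $(\alpha,k')$ that does not depend on $s$. For a uniform secret and $T=M^n/4$, Lemma 4 shows that the learner never plays $s$ with probability at least $1/2$. Its expected regret is at least $T/2$.

*Step 5: Parameters.* Since $r\le Cm$, we have $N\le CM$ and $m\le L\le Cm$. For fixed $s$, each mechanism depends on at most $C$ variables and has bounded size and gradient, so $K\le C$.

The mechanism of $Z_l$ has partial derivatives at most $C2^{l-r}$, and that of $U$ has partial derivatives at most $C2^{-r}$. The paths that enter a register from a given node, or start inside it, therefore have total weight at most
$$C\sum_{j\ge0}C^j\,2^{-j(j+1)/2}\le C'$$
on reaching $Z_r$, where $C'$ depends only on $q$. There are only $n^2$ registers. Each selector node has at most one path to $A_{u,s_u}$, of weight at most one. The path formula following (2) then allows $W_i\le C$ for all $i$ and $s$.

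Each node has at most $M$ candidate mechanisms, so $D\le M$. All have degree at most $C$, except for the factor $e^{4\pi\mathrm iU}$ at the nodes $Z_0$. A Taylor polynomial of degree $C\log(1/\xi)\le Cm^2$ approximates this factor to the accuracy required by Assumption 2. A path meets at most $n$ such nodes. Hence $\kappa\le(L+1)C^L(Cm^2)^n$, which is at most $C^L$ after enlarging $C$. ∎

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212, 2025.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. *JMLR*, 2024.
- S. Feng and W. Chen. Combinatorial causal bandits. *AAAI*, 2023.
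- D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- E. Hazan, S. Kakade, and K. Singh. The nonstochastic control problem. *ALT*, 2020.
- A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
- F. Lattimore, T. Lattimore, and M. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.
- T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.
- H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.
- A. Maiti, V. Nair, and G. Sinha. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. *UAI*, 2022.
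- A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.
- J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *JRSS B*, 2016.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- S. Sussex, A. Makarova, and A. Krause. Model-based causal Bayesian optimization. *ICLR*, 2023.
- S. Sussex, P. G. Sessa, A. Makarova, and A. Krause. Adversarial causal Bayesian optimization. *ICLR*, 2024.
- A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 2015.
- B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Causal bandits for linear structural equation models. *JMLR*, 24(297), 2023.
- Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. *ICML*, 2023.
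- Z. Yan, A. Mukherjee, B. Varıcı, and A. Tajer. Robust causal bandits for linear models. *IEEE J. Sel. Areas Inf. Theory*, 2024a.
- Z. Yan and A. Tajer. Linear causal bandits: Unknown graph and soft interventions. *NeurIPS*, 2024.
- Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, and A. Tajer. Causal bandits with general causal models and interventions. *AISTATS*, 2024b.
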